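# A PÓLYA URN PROOF OF THE FORMULA FOR THE BAYES ESTIMATE OF QUANTIZED ENTROPY

Claude

*Autonomous unpublished manuscript*

*This article gives an elementary proof of the exact and approximate formulas of Mazzuchi, Soofi, and Soyer for the posterior mean of the quantized entropy under a Dirichlet prior. The proof covers every finite partition and every window size. One additional observation leaves the proposed digamma expression unchanged on average, and a long run of observations turns it into the quantized entropy. No Beta or Dirichlet integral is evaluated or differentiated. The inequality that identifies the limit also gives the approximate formula, with an explicit error bound.*

**Keywords** Digamma function; Dirichlet process; Entropy estimation; Nonparametric Bayes; Pólya urn.

**JEL Classification** C11; C13; C14.

## 1. INTRODUCTION

Information measures of model fit require an estimate of the entropy of an unknown distribution $F$. Mazzuchi et al. (2008) extended the spacing estimate of Vasicek (1976) to a quantized entropy and studied it under a Dirichlet process prior. Their main result, Theorem 1, expresses its posterior mean in terms of the digamma function and gives a logarithmic approximation to that expression. The substance of the result is the evaluation of

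$$
E(U\log V), \tag{1}
$$

where $U$ is the random probability of one cell of a partition and $V$ is that of a window of cells containing it.

The case $U=V$ is the problem of averaging the discrete entropy, treated by Gill and Joanes (1979) for symmetric priors. Wolpert and Wolf (1995) solved it by evaluating Dirichlet integrals and differentiating in a parameter; see also Archer et al. (2014, Appendix A.1). Other derivations reach the logarithmic moment of a Beta variable through gamma variables (Painsky et al., 2016, for the uniform prior) or through a shift of the Dirichlet parameter (Malinin and Gales, 2018).

For general windows, the shortest earlier argument known to us is the one used by Mazzuchi et al. (2008) and by Al-Labadi et al. (2019, Appendix A.2). It rests on three distributional results:

(a) Multiplying a Dirichlet density by $U$ gives a known multiple of another Dirichlet density;

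(b) A sum of Dirichlet coordinates has a Beta distribution;

(c) The logarithmic moment of a Beta variable is a difference of digamma values, which is shown by differentiating under the integral sign.

A separate comparison of the digamma function with the logarithm then gives the approximate formula.

This article shows that this last comparison, together with the means of two indicator variables, proves both formulas. Results (a)–(c) are not needed. We continue the sample by the urn scheme of Blackwell and MacQueen (1973), check that the proposed value of (1) keeps a constant mean, and apply the law of large numbers.

Recovering a posterior quantity from future observations is an idea of Doob (1949), developed by Fong et al. (2023). The work closest to ours is Martínez (2023, Section 4). He takes the known posterior mean of the discrete entropy under a Poisson–Dirichlet prior and checks its martingale property by the digamma recursion. Archer et al. (2014) had compared that mean with the plug-in entropy in large samples. In both works the formula is first obtained by integration. Our contribution is to reverse this order, so that the two properties prove the formula, and to do so for overlapping windows.

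Section 2 states the theorem and a consequence for partitions that grow with the sample. Section 3 specializes it to the discrete entropy. Section 4 discusses the scope of the simplification. Complete proofs appear in the Appendix.

## 2. THE CONTINUOUS CASE

### 2.1. Quantized Entropy

Let

$$
-\infty<\xi_0<\xi_1<\cdots<\xi_q<\infty \tag{2}
$$

define $q$ cells with lengths $\Delta\xi_k=\xi_k-\xi_{k-1}$ and probabilities $\Delta F_k$. As in the Dirichlet prior of Mazzuchi et al. (2008, Eq. (19)), any tail probability is assigned to the end cells. Thus $\Delta F=(\Delta F_1,\dots,\Delta F_q)$ is a probability vector.

For an integer $m\ge0$, the window of cell $k$ is

$$
J_k=\begin{cases}\{k\} & \text{for } m=0,\\ \{k-m+1,\dots,k+m\}\cap\{1,\dots,q\} & \text{for } m\ge1.\end{cases}
$$

Its length is $\Delta\xi_{m,k}=\sum_{j\in J_k}\Delta\xi_j$ and its probability is $\Delta F_{m,k}=\sum_{j\in J_k}\Delta F_j$. The quantized entropy is

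$$
H_{m,q}(F)=-\sum_{k=1}^q\Delta F_k\log\frac{\Delta F_{m,k}}{\Delta\xi_{m,k}}. \tag{3}
$$

Here and below, a term whose cell probability is zero is taken to be zero.

### 2.2. Bayes Estimate of Entropy

Let $F$ have a Dirichlet process prior with mean $F^*$ and strength $\mathcal B$, and let $n_k$ of the observations $\mathbf x=(x_1,\dots,x_n)$ lie in cell $k$. Under the updating rule of Ferguson (1973), each observation adds one to the Dirichlet parameter of its cell. The posterior distribution of $\Delta F$ is therefore Dirichlet with parameters $\mathcal B\Delta F_k^*+n_k$, and its mean is

$$
\Delta\tilde F_k=E(\Delta F_k\mid\mathbf x)=\frac{\mathcal B\Delta F_k^*+n_k}{\tilde{\mathcal B}},\qquad \tilde{\mathcal B}=\mathcal B+n. \tag{4}
$$

A coordinate with parameter zero vanishes almost surely. We allow $n=0$ or the improper case $\mathcal B=0$, provided that $\tilde{\mathcal B}>0$.

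The mean (4) is also the predictive probability that the next observation lies in cell $k$. This rule, applied at each sample size, is the only property of the Dirichlet process that the proof uses.

The Bayes estimate under quadratic loss is $\tilde H_{m,q}(F)=E[H_{m,q}(F)\mid\mathbf x]$. Write $\Delta\tilde F_{m,k}=\sum_{j\in J_k}\Delta\tilde F_j$, and let $\psi=(\log\Gamma)'$.

**Theorem 1.** *For every partition (2), every window size $m$, and every Dirichlet posterior as above with $\tilde{\mathcal B}>0$:*

*(i) The Bayes estimate is*

$$
\tilde H_{m,q}(F)=\psi(\tilde{\mathcal B}+1)-\sum_{k=1}^q\Delta\tilde F_k\left[\psi(\tilde{\mathcal B}\Delta\tilde F_{m,k}+1)-\log\Delta\xi_{m,k}\right]; \tag{5}
$$

*(ii) The approximation*

$$
H_{m,q}(\tilde F)=-\sum_{k=1}^q\Delta\tilde F_k\log\frac{\Delta\tilde F_{m,k}}{\Delta\xi_{m,k}}
$$

*satisfies*

$$
\left|\tilde H_{m,q}(F)-H_{m,q}(\tilde F)\right|\le\sum_{k=1}^q\frac{\Delta\tilde F_k}{\tilde{\mathcal B}\Delta\tilde F_{m,k}}\le\frac{q}{\tilde{\mathcal B}}. \tag{6}
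$$

Part (i) is Theorem 1(i) of Mazzuchi et al. (2008). Their part (ii) asserts, for a given partition, that $\tilde H_{m,q}(F)\approx H_{m,q}(\tilde F)$ when $\tilde{\mathcal B}$ is large and the ratios $\Delta\tilde F_k/(\tilde{\mathcal B}\Delta\tilde F_{m,k})$ are near zero. Inequality (6) implies this, since it bounds the error by the sum of those same ratios.

The theorem is conditional on $\mathbf x$, so the partition may depend on the data. An example is the Dirichlet tessellation, whose interior boundaries are the midpoints between consecutive order statistics.

**Corollary 1.** *Suppose that $q=n$ and each cell contains exactly one observation.*

*(i) For $1\le m\le n/2$ and any $\mathcal B\ge0$, we have $|\tilde H_{m,n}(F)-H_{m,n}(\tilde F)|\le1/m$;*

*(ii) For $m=0$ and $\mathcal B=0$, we have $\tilde H_{0,n}(F)-H_{0,n}(\tilde F)\to-\psi(2)\approx-0.423$ as $n\to\infty$.*

Part (i) justifies the approximation for the tessellation when $m\to\infty$. In part (ii), each ratio in (6) equals $1/n$, yet the error does not vanish. Hence smallness of the individual ratios, which suffices for a given partition, does not suffice when $q$ grows.

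## 3. THE DISCRETE CASE

Taking $m=0$ and cells of unit length turns (3) into the Shannon entropy of a distribution on $q$ categories. Theorem 1 then gives

$$
E\left(-\sum_{k=1}^q\Delta F_k\log\Delta F_k\,\Big|\,\mathbf x\right)=\psi(\tilde{\mathcal B}+1)-\sum_{k=1}^q\Delta\tilde F_k\,\psi(\tilde{\mathcal B}\Delta\tilde F_k+1).
$$

This is the formula of Wolpert and Wolf (1995) and, for symmetric priors, of Gill and Joanes (1979). The proof of Theorem 1 does not use it, so the urn argument proves the discrete formula as well.

## 4. CONCLUDING REMARKS

We have derived the exact and approximate formulas from the predictive rule (4) and two properties of $\psi$, its recursion and its monotonicity. The passage to the limit uses the law of large numbers for Bernoulli trials and bounded convergence. No martingale convergence theorem is required. The windows enter the proof of Theorem 1 only through the relation $k\in J_k$, so $m=0$ and $m\ge1$ are treated together.

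A reader who takes (a)–(c) of the Introduction for granted can also reach (5) quickly. The simplification is that those three results no longer have to be proved or quoted, and that one inequality serves both parts of the theorem.

The consistency statements of Mazzuchi et al. (2008) depend in addition on the sampling behavior of histogram and spacing estimates. They are separate results and are not reproved here.

## APPENDIX

Differentiating $\log\Gamma(z+1)-\log\Gamma(z)=\log z$ gives the recursion

$$
\psi(z+1)=\psi(z)+\frac1z,\qquad z>0. \tag{7}
$$

The following inequality is classical.

**Lemma 1.** *For $z>0$, we have $0\le\psi(z+1)-\log z\le1/z$.*

*Proof.* By the mean value theorem applied to $\log\Gamma$, we have $\log z=\psi(y)$ for some $y\in(z,z+1)$. Since $\log\Gamma$ is convex, $\psi(z)\le\log z\le\psi(z+1)$. Now use (7). ∎

**Proof of Theorem 1.** Hold $\mathbf x$ and the partition fixed; all expectations are conditional on $\mathbf x$. Draw $\Delta F$ from the posterior. Given $\Delta F$, draw an infinite sequence of further observations independently, recording only their cells.

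Fix $k$ with $\Delta\tilde F_k>0$, since the other cells contribute nothing. Let $a_t$, $b_t$, and $c_t$ be the Dirichlet weights of cell $k$, of its window, and of all cells after $t$ further observations. They start at

$$
a_0=\tilde{\mathcal B}\Delta\tilde F_k,\qquad b_0=\tilde{\mathcal B}\Delta\tilde F_{m,k},\qquad c_0=\tilde{\mathcal B},
$$

and each increases by one when an observation falls in the corresponding set. Thus $0<a_t\le b_t\le c_t=\tilde{\mathcal B}+t$. Put

$$
M_t=\frac{a_t}{c_t}\left[\psi(c_t+1)-\psi(b_t+1)\right].
$$

*The mean of $M_t$ is constant.* Condition on the first $t$ further observations and write $a,b,c$ for $a_t,b_t,c_t$. Let $\varepsilon$ and $\eta$ indicate that the next observation falls in the cell and in the window, respectively. By (4) their means are $a/c$ and $b/c$. Since $\varepsilon\eta=\varepsilon$,

$$
E\,\frac{a+\varepsilon}{c+1}=\frac{a+a/c}{c+1}=\frac ac,\qquad
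E\,\frac{(a+\varepsilon)\eta}{b+1}=\frac{ab/c+a/c}{b+1}=\frac ac. \tag{8}
$$

By (7),

$$
M_{t+1}=\frac{a+\varepsilon}{c+1}\left[\psi(c+1)-\psi(b+1)\right]+\frac1{c+1}\left[\frac{a+\varepsilon}{c+1}-\frac{(a+\varepsilon)\eta}{b+1}\right].
$$

By (8), the first term has conditional mean $M_t$ and the second has conditional mean zero. Hence $E(M_t)=M_0$ for all $t$.

*The limit of $M_t$ is the entropy term.* By Lemma 1, both $\psi(c_t+1)-\log c_t$ and $\psi(b_t+1)-\log b_t$ lie in $[0,1/b_t]$. Therefore

$$
\left|M_t+\frac{a_t}{c_t}\log\frac{b_t}{c_t}\right|\le\frac{a_t}{c_tb_t}\le\frac1{\tilde{\mathcal B}+t}. \tag{9}
$$

The strong law of large numbers, applied given $\Delta F$, shows that $a_t/c_t\to\Delta F_k$ and $b_t/c_t\to\Delta F_{m,k}$ almost surely. The function $u\log v$, set to zero at the origin, is bounded and continuous on $0\le u\le v\le1$, because $|u\log v|\le|v\log v|$. So by (9), the $M_t$ are uniformly bounded and converge almost surely to $-\Delta F_k\log\Delta F_{m,k}$. Bounded convergence gives

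$$
E(-\Delta F_k\log\Delta F_{m,k})=M_0=\Delta\tilde F_k\left[\psi(\tilde{\mathcal B}+1)-\psi(\tilde{\mathcal B}\Delta\tilde F_{m,k}+1)\right].
$$

Adding $E(\Delta F_k\log\Delta\xi_{m,k})=\Delta\tilde F_k\log\Delta\xi_{m,k}$ and summing over $k$ proves (i). Summing (9) at $t=0$ over $k$ then proves (ii). ∎

**Proof of Corollary 1.** (i) Every window contains at least $m$ cells and hence at least $m$ observations. Thus $\tilde{\mathcal B}\Delta\tilde F_{m,k}\ge m$, and the sum in (6) is at most $\sum_k\Delta\tilde F_k/m=1/m$.

(ii) Here $\tilde{\mathcal B}=n$ and $\Delta\tilde F_k=1/n$. By (5) the difference equals $\psi(n+1)-\log n-\psi(2)$, and Lemma 1 gives the limit. ∎

## REFERENCES

- Al-Labadi, L., Patel, V., Vakiloroayaei, K., Wan, C. (2019). A Bayesian nonparametric estimation to entropy. arXiv:1903.00655.
- Archer, E., Park, I. M., Pillow, J. W. (2014). Bayesian entropy estimation for countable discrete distributions. *Journal of Machine Learning Research* 15:2833–2868.
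- Blackwell, D., MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics* 1:353–355.
- Doob, J. L. (1949). Application of the theory of martingales. In: *Le Calcul des Probabilités et ses Applications*. Paris: CNRS, pp. 23–27.
- Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics* 1:209–230.
- Fong, E., Holmes, C., Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society, Series B* 85:1357–1391.
- Gill, C. A., Joanes, D. N. (1979). Bayesian estimation of Shannon's index of diversity. *Biometrika* 66:81–85.
- Malinin, A., Gales, M. (2018). Predictive uncertainty estimation via prior networks. In: *Advances in Neural Information Processing Systems 31*.
- Martínez, S. (2023). A note on the convergence of the Bayesian entropy estimator for exchangeable partitions. arXiv:2311.10698.
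- Mazzuchi, T. A., Soofi, E. S., Soyer, R. (2008). Bayes estimate and inference for entropy and information index of fit. *Econometric Reviews* 27:428–456.
- Painsky, A., Rosset, S., Feder, M. (2016). Large alphabet source coding using independent component analysis. arXiv:1607.07003.
- Vasicek, O. (1976). A test for normality based on sample entropy. *Journal of the Royal Statistical Society, Series B* 38:54–59.
- Wolpert, D. H., Wolf, D. R. (1995). Estimating functions of probability distributions from a finite set of samples. *Physical Review E* 52:6841–6854.
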